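# PERFECT SAMPLING FOR RANDOM FORESTS WEIGHTED BY COMPONENT SIZES

Claude

*Autonomous unpublished manuscript*

## Abstract

Give each forest of a weighted graph a probability proportional to the product of its edge weights, multiplied by a factor $\varphi(s)$ for each component with $s$ vertices. Ordinary random forests have $\varphi(s)=1$ and rooted forests have $\varphi(s)=s$. We show that, for $\varphi(s)=s^\alpha$ with $0\le\alpha\le2.1$, a forest can be sampled exactly on every weighted graph in an expected polynomial number of arithmetic operations. When the number of edges is fixed, the elementary edge-exchange chain mixes rapidly. The same holds for $s^b$ times any Bernstein function, with $0\le b\le1.1$. This includes the posterior distribution of a forest graphical model under a Dirichlet process prior on its components. Unless NP = RP, even approximate sampling in polynomial time is impossible for every $\alpha<0$ and for all sufficiently large $\alpha$.

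*Keywords:* Perfect sampling; MCMC; trees and forests; Lorentzian polynomial; Dirichlet process

2020 Mathematics Subject Classification: Primary 65C05; 60J10. Secondary 05C80; 68Q17

## 1. Introduction

Let $G=(V,\mathcal E)$ be a simple graph with $n$ vertices, $m$ edges and edge weights $W_e>0$. A forest $F$ is an acyclic set of edges. Its components $T$, including isolated vertices, are called its trees, and $|T|$ is the number of vertices of $T$. For a positive function $\varphi$ we consider the distribution

$$\mathrm P(F)\propto h(F)=\prod_{e\in F}W_e\prod_{T}\varphi(|T|). \tag{1}$$

We write $\mathrm P_r$ for (1) conditioned on $F$ having $r$ edges. The basic family is

$$\varphi(s)=s^\alpha. \tag{2}$$

Dai [8] studied perfect sampling for $\alpha=0$. He observed that deleting an added vertex from a random spanning tree gives $\alpha=1$, and he removed the size factor by rejection.

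In applications the size factor is often part of the model. Positive exponents favour balanced components and have been proposed for sampling electoral districts [6]. In the Gaussian graphical models that motivated [8], the trees are independent blocks of variables, and $\varphi$ expresses the prior on the blocks. If the partition has a Dirichlet process prior [3] and each block carries a uniformly chosen tree, then

$$\varphi(s)=\frac{(s-1)!}{s^{s-2}}\sim\sqrt{2\pi}\,\mathrm e^{-s}s^{3/2}. \tag{3}$$

For $\alpha=0$, the theory of log-concave polynomials gives fast approximate samplers [1], [2]. It also covers $0\le\alpha\le1$, because $\prod_T|T|$ is a principal minor of a Gram matrix and powers at most one preserve log-concavity [1]. It stops there: neither (2) with $\alpha>1$ nor (3) is log-concave in general (Remark 1).

The recent approximation schemes for common bases of two matroids [7], [13] reach further. For a fixed number of trees, the forests with two roots in every tree are such common bases, which is the case $\alpha=2$. That representation supplies one power of the size from each matroid, so it does not extend past two.

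This paper has three main results.

- If $\varphi(s)=s^b\psi(s)$, where $0\le b\le11/10$ and $\psi$ is a Bernstein function, then the plain Metropolis exchange chain for $\mathrm P_r$ has polynomial relaxation time, uniformly in the graph and the weights (Theorem 1).
- For these $\varphi$, both $\mathrm P$ and $\mathrm P_r$ have perfect samplers of expected polynomial cost (Theorem 2). This includes (2) for $0\le\alpha\le2.1$, and (3).
- Approximate sampling from $\mathrm P$ with weights (2) is NP-hard for every $\alpha<0$, and for every $\alpha$ above a constant $\alpha_0$ (Theorem 3).

Thus the lower end of the tractable range is exactly zero. We do not locate the upper end, but we show that it is finite and strictly greater than two. Passing two uses the geometry of trees. For general weights that are log-concave and have log-concave duals, we show that two is exactly the exponent at which rapid mixing ends.

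Section 2 collects the definitions. Section 3 treats the Markov chain and Section 4 the perfect sampler. Section 5 gives the lower bounds, and Section 6 is a discussion. The longer proofs are in the appendices.

## 2. Preliminaries

A *Bernstein function* is a nonzero finite function of the form

$$\psi(s)=a_0+a_1s+\int_{(0,\infty)}(1-\mathrm e^{-st})\,\nu(\mathrm dt),\qquad s>0,$$

where $a_0,a_1\ge0$ and $\nu$ is a positive measure. It is positive, nondecreasing and subadditive. Examples are $s^a$ for $0\le a\le1$.

**Definition 1.** The function $\varphi$ is *admissible* if $\varphi(s)=s^b\psi(s)$ for some $0\le b\le11/10$ and some Bernstein function $\psi$.

We use the following facts from Brändén and Huh [5].

(L1) A nonzero homogeneous multiaffine polynomial with nonnegative coefficients is Lorentzian if and only if its support is the set of bases of a matroid and each of its quadratic partial derivatives has a Hessian with at most one positive eigenvalue.

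(L2) Lorentzian polynomials are closed under products, nonnegative linear substitutions, nonnegative directional derivatives, taking multiaffine parts, and limits.

(L3) Every Lorentzian polynomial is a limit of Lorentzian polynomials all of whose coefficients are positive.

A nonnegative function $f$ on the $r$-subsets of $\mathcal E$ is *log-concave* if $\sum_Af(A)x^A$ is Lorentzian. It is *dually log-concave* if $\sum_Af(A)y^{\mathcal E\setminus A}$ is Lorentzian. Multiplying by edge weights preserves both properties. Functions on forests are extended by zero to other sets.

Two $r$-sets are *adjacent* if they differ by one exchange. The *relaxation time* of a reversible chain is the reciprocal of its spectral gap. We write $M\succeq0$ if $M$ is positive semidefinite, and $M^{\circ j}$ for the entrywise $j$th power of $M$.

## 3. The edge-exchange chain

### 3.1. The algorithm

Fix $r\ge1$ such that $G$ has a forest with $r$ edges.

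**Algorithm 1.** (One step of the exchange chain.)

```
# Input: a forest F with r edges; output: the next forest.
With probability 1/2, return F                              01
Choose e uniformly from F and e' uniformly from E           02
Set F' = F - e + e'                                         03
If F' is not a forest with r edges, return F                04
Return F' with probability min{1, h(F')/h(F)}, else F       05
```

The chain is reversible with respect to $\mathrm P_r$. Line 05 needs only two edge weights and the sizes of the affected trees.

**Theorem 1.** *If $\varphi$ is admissible, then Algorithm 1 has relaxation time at most $48n^3m^4$ for every weighted graph and every such $r$. If $\varphi(s)=s^\alpha$ with $0\le\alpha\le2.1$, the bound is $12nm^4$.*

The proof factors $h$ into a log-concave function and a dually log-concave function. This alone is not enough for rapid mixing, since the common bases of two matroids need not be connected by exchanges. The extra hypothesis (4) below removes that difficulty.

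**Proposition 1.** *Let $f$ be log-concave and $g$ dually log-concave on the $r$-subsets of an $m$-set, and suppose that $h=fg$ is not identically zero. Suppose that, for some $\Lambda\ge1$,*

$$f(A)g(B)\le\Lambda\max\{h(A),h(B)\}\quad\text{for all adjacent }A,B. \tag{4}$$

*Then the exchange chain on the support of $h$ has relaxation time at most $12rm^4\Lambda^2$.*

*Proof.* See Appendix A.

The proof conditions on one element at a time, as in Feder and Mihail [9]. It compares the two conditional means by moving mass through pairs $(A,B)$ that disagree in one exchange. States with one defect are familiar from the permanent [11]. The transport inequality that we use (Lemma 1) belongs to the same circle of ideas as [7] and [13], and we claim no priority for it. Condition (4) lets us eliminate the defect states, so the algorithm needs neither auxiliary weights nor annealing.

### 3.2. Two families of log-concave forest weights

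The forests with $r$ edges are the bases of a matroid, and their complements are the bases of its dual. So only the Hessian condition in (L1) has to be checked below.

**Proposition 2.** *If $\psi$ is a Bernstein function, then $f(F)=\prod_T\psi(|T|)$ is log-concave on the forests with $r$ edges.*

*Proof.* Fix $s>0$. By the integral representation, the kernel $\psi(s+x+y)$, $x,y\ge0$, is nonpositive on vectors whose entries sum to zero. It therefore has at most one positive eigenvalue. Taking the Schur complement at the index $0$ shows that

$$K_s(x,y)=1-\frac{\psi(s)\psi(s+x+y)}{\psi(s+x)\psi(s+y)}$$

is a positive semidefinite kernel.

Let $A$ be a forest with $r-2$ edges. Contract its trees to vertices $v$, and let $s_v$ be their sizes. The Hessian has entries $M_{ee'}=f(A+e+e')$ and zero diagonal. Loops give zero rows and parallel edges give equal rows, so we may assume that the contracted graph is simple.

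For $e=uv$ put $\rho_e=\psi(s_u+s_v)/(\psi(s_u)\psi(s_v))$. Up to a positive constant,

$$M_{ee'}=\rho_e\rho_{e'}(1-N_{ee'}).$$

Here $N_{ee}=1$, $N_{ee'}=0$ for disjoint edges, and $N_{ee'}=K_{s_v}(s_u,s_w)$ for $e=uv$ and $e'=vw$.

Thus $N$ is a sum of positive semidefinite blocks $K_{s_v}$, one for each vertex, and a diagonal matrix. If the ends of $e$ have sizes $s$ and $x$, the entry of this diagonal matrix is

$$1-K_s(x,x)-K_x(s,s)=\frac{\psi(s)\psi(s+2x)+\psi(x)\psi(x+2s)}{\psi(s+x)^2}-1.$$

This is nonnegative because $\psi$ is nondecreasing and subadditive. Hence $N\succeq0$, and $M$ has at most one positive eigenvalue. ∎

**Remark 1.** Proposition 2 fails for $s^\alpha$ when $\alpha>1$. Take the contracted graph to be a star with centre of size $s$ and with many leaves of each of the sizes $x_1,\dots,x_d$. In the limit of many leaves, log-concavity would force the matrix $(1-u_iu_j)^\alpha$, where $u_i=x_i/(s+x_i)$, to have at most one positive eigenvalue. But the coefficients of $1$ and $u^2v^2$ in $(1-uv)^\alpha$ are both positive, and finite differences near zero give two positive directions. Scaling all sizes to infinity gives the same conclusion for (3).

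For the dual weights the exponent can exceed one.

**Proposition 3.** *For $0\le b\le11/10$, the function $g(F)=\prod_T|T|^b$ is dually log-concave on the forests with $r$ edges.*

*Proof.* See Appendix B.

The reason for the asymmetry is as follows. Arbitrarily many large trees may be available for merging with a given tree, whereas the disjoint pieces that can be cut from it have bounded total size.

*Proof of Theorem 1.* Take $f(F)=\prod_T\psi(|T|)$ and $g(F)=\prod_{e\in F}W_e\prod_T|T|^b$, and apply Propositions 2 and 3.

Adjacent forests $A$ and $B$ each arise from $A\cap B$ by merging two trees. A merger multiplies $f$ by $\psi(i+j)/(\psi(i)\psi(j))$, which lies between $1/\psi(n)$ and $2/\psi(1)$. Since $\psi(n)\le n\psi(1)$, we have $f(A)\le2nf(B)$. So (4) holds with $\Lambda=2n$, and Proposition 1 gives the first bound.

For $\varphi(s)=s^\alpha$, take instead $f=h^{10/21}$ and $g=h^{11/21}$. Then (4) holds with $\Lambda=1$. ∎

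## 4. Perfect sampling by rejection

### 4.1. The sampler

We count arithmetic operations and comparisons on real numbers, and draws of uniform variables, at unit cost. The values $\varphi(1),\dots,\varphi(n)$ are given. Put $L=\max_e|\log W_e|$.

For admissible $\varphi$ we have $\psi(1)\le\varphi(s)\le s^3\psi(1)$. Hence every forest with $r$ edges satisfies

$$\mathrm P_r(F)\ge\pi_0:=2^{-m}8^{-n}\mathrm e^{-2nL}.$$

Let $Q$ be the transition matrix of Algorithm 1. Set $\epsilon=16^{-m}$ and $t=\lceil48n^3m^4\log(1/(\epsilon\pi_0))\rceil$. We remove the error of the chain with the lazy rejection step of Göbel, Liu, Manurangsi and Pappik [10].

**Algorithm 2.** (Perfect sampler for $\mathrm P_r$.)

```
# Input: any forest F0 with r edges; output: F.
Run Algorithm 1 for t steps from F0, obtaining F            01
Draw U from Unif[0,1]                                       02
If U <= (1-eps)/(1+eps), output F and stop                  03
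Compute P_r(F) and Q^t(F0,F) by enumeration                 04
If U <= (1-eps) P_r(F)/Q^t(F0,F), output F and stop         05
Go back to line 01                                          06
```

**Theorem 2.** *Fix an admissible $\varphi$. On every weighted graph, $\mathrm P_r$ and $\mathrm P$ can be sampled exactly with an expected number of operations polynomial in $n$ and $L$.*

*Proof.* The eigenvalues of $Q$ are nonnegative. The spectral bound for reversible chains and Theorem 1 therefore give

$$|Q^t(F_0,F)/\mathrm P_r(F)-1|\le\epsilon .$$

So the threshold in line 05 lies between that in line 03 and $1$, and each round outputs $F$ with probability $(1-\epsilon)\mathrm P_r(F)$. Line 04 costs $8^m$ times a polynomial, and is reached with probability at most $2\cdot16^{-m}$. This proves the claim for $\mathrm P_r$.

For $\mathrm P$, assume that $n\ge2$. Add $2n^2$ disjoint edges on new vertices, each of weight $\varphi(1)^2/\varphi(2)$, and sample a forest with $n^2$ edges in the enlarged graph. Its restriction $F$ to $G$ has probability proportional to $h(F)\binom{2n^2}{n^2-|F|}$. Accept $F$ with probability

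$$\binom{2n^2}{n^2-n}\Big/\binom{2n^2}{n^2-|F|}\ \ge\ \Big(\frac{n-1}{n+1}\Big)^n\ge\frac19 .$$

The accepted forest has distribution (1). ∎

### 4.2. Dirichlet process priors

Suppose that the partition of $V$ has the Dirichlet process prior with parameter $\theta>0$, and that each block carries a uniform labelled tree. Suppose also that the likelihood is proportional to $\prod_{e\in F}W_e$, as in [8, Section 6].

**Corollary 1.** *The posterior distribution of $F$ can be sampled exactly with an expected number of operations polynomial in $n$, $L$ and $|\log\theta|$.*

*Proof.* The posterior is (1) with edge weights $W_e/\theta$ and size factor (3). Multiplying $\varphi(s)$ by $\mathrm e^s$ does not change (1), and turns (3) into $s\psi(s)$, where

$$\psi(s)=\Gamma(s+1)\mathrm e^ss^{-s}=s\int_0^\infty \mathrm e^{-s(u-1-\log u)}\,\mathrm du .$$

Let $u_-(t)<1<u_+(t)$ be the solutions of $u-1-\log u=t$. Changing variables gives

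$$\psi(s)=s\int_0^\infty \mathrm e^{-st}w(t)\,\mathrm dt,\qquad w=\frac1{u_+-1}+\frac1{1-u_-}.$$

The function $w$ decreases to $1$. Hence $\psi(s)=1+\int(1-\mathrm e^{-st})(-\mathrm dw(t))$ is a Bernstein function, and Theorem 2 applies with $b=1$. ∎

## 5. Complexity outside the admissible range

### 5.1. Negative and large exponents

**Theorem 3.** *There is a constant $\alpha_0$ with the following property. Fix $\alpha<0$ or $\alpha\ge\alpha_0$, and let $\varphi(s)=s^\alpha$. Unless NP = RP, no randomised algorithm samples from (1) within total variation distance $1/4$, in expected polynomial time, on all graphs with rational weights. For $\alpha\ge\alpha_0$ this holds even for graphs of bounded degree with all weights $1$.*

*Proof.* We use the following theorem of Petrank [14]. There are constants $B$ and $\delta>0$ such that, given triples on $3q$ points with each point in at most $B$ triples, it is NP-hard to distinguish between these cases:

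- there are $q$ disjoint triples;
- there are at most $(1-\delta)q$ disjoint triples.

Note that there are at most $Bq$ triples. Assume the first case. We construct a graph on which a sample from (1) yields more than $(1-\delta)q$ disjoint triples, with probability tending to one as $q\to\infty$. Since such a family can be checked, the theorem follows.

*Case 1: $\alpha<0$.* Choose a rational $w<1$, and then integers $M$ and $\Omega$, such that

$$w^{\delta/2}\le2^{-4B-4},\qquad M^\alpha\le w^2,\qquad(1+1/\Omega)^M-1\le w^2 .$$

Join a root to every triple, and every triple to its three points, by edges of weight $w$. Call these the core edges. Attach $M$ leaves to each point by edges of weight $\Omega$, and divide $h$ by $\Omega^{3qM}$. An exact cover gives a forest of weight at least $w^{4q}n^\alpha$.

Let $F_0$ be a forest of core edges. Suppose that $j$ of its trees contain points, and that these trees contain $k$ triples in total. Then $|F_0|\ge3q+k-j$.

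Sum $h$ over the extensions of $F_0$ in which a prescribed set $I$ is the set of points missing at least one leaf. Each point of $I$ contributes a factor at most $w^2$. So does each of the $j$ trees that avoids $I$, since it has more than $M$ vertices. All other size factors are at most one. Summing over $I$, the extensions of $F_0$ have total weight at most

$$8^qw^{|F_0|+2j}\le8^qw^{3q+k+j}.$$

There are at most $2^{4Bq}$ choices of $F_0$. So the probability that $k+j\ge(1+\delta/2)q$ is at most $2^{-q}n^{-\alpha}$, which tends to zero.

Otherwise, list the $k$ triples and keep those disjoint from all earlier ones. The $k$ triples cover at least $3q-j$ points, and each discarded triple adds at most two new points. Hence the number kept is at least $3q-j-2k>(1-\delta)q$.

*Case 2: $\alpha$ large.* For each triple, create a path on three new vertices $u_p$, indexed by its points $p$. For each such $p$, add a vertex $v_p$ joined to $u_p$, to $p$, and to a new leaf $v_p'$. There are at most $11Bq$ edges, all of weight $1$. An exact cover gives a forest whose trees all have size three, of weight $3^{\alpha n/3}$.

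For integers $s\ne3$ we have $s^{1/s}\le\sqrt2$. Put $\rho=2^{1/2}3^{-1/3}<1$. If $\ell$ vertices lie in trees of size other than three, then $h(F)\le3^{\alpha n/3}\rho^{\alpha\ell}$. Therefore

$$\mathrm P(\ell\ge\delta q/2)\le2^{11Bq}\rho^{\alpha\delta q/2}\le2^{-q}$$

once $\alpha$ exceeds a constant $\alpha_0$.

Call a triple good if its nine new vertices all lie in trees of size three. For a good triple, the tree of $v_p'$ is $\{v_p',v_p,u_p\}$ or $\{v_p',v_p,p\}$. If the second form occurs for one $p$, then the tree of $u_p$ is the whole path, so that form occurs for all three points. Select the triple in this case.

The selected triples are disjoint. At most $\ell$ triples are not good, so at most $4\ell$ points are uncovered. If $\ell<\delta q/2$, more than $(1-\delta)q$ triples are selected. ∎

### 5.2. The exponent two for general weights

The next result shows that the range $\alpha>2$ in Theorem 1 cannot be obtained from the log-concavity of rooted forests and their dual alone.

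**Proposition 4.** *If $\mu$ is both log-concave and dually log-concave, and $0<\alpha\le2$, then the exchange chain for $\mu^\alpha$ has relaxation time at most $12rm^4$. For every $\alpha>2$ there are such functions $\mu$ for which the relaxation time is exponential in $m$.*

*Proof.* Powers at most one preserve log-concavity [1]. So Proposition 1 applies with $f=g=\mu^{\alpha/2}$ and $\Lambda=1$.

For the second claim, take disjoint $N$-sets $U$ and $U'$. For an $N$-subset $S$ of their union put $\mu(S)=k!(\mathrm e/N)^k$, where $k=|S\cap U'|$. Its generating polynomial is the multiaffine part of

$$\prod_{i\in U}\Big(x_i+\frac{\mathrm e}N\sum_{j\in U'}x_j\Big),$$

and the dual polynomial is obtained by exchanging $U$ and $U'$. Both are Lorentzian by (L2).

Under $\mu^\alpha$, level $k$ has weight $v_k=\binom Nk^2(k!(\mathrm e/N)^k)^\alpha$. We have $v_0=1$, $v_N\ge1$ and

$$v_{k+1}/v_k\le \mathrm e^\alpha\big((k+1)/N\big)^{\alpha-2}.$$

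Thus $v_{\lfloor cN\rfloor}\le2^{-\lfloor cN\rfloor}$ for some constant $c\in(0,1)$. One exchange changes $k$ by at most one, so this level is an exponential bottleneck. ∎

The first claim applies in particular to determinantal distributions of fixed size, since they and their duals are strongly Rayleigh [4].

## 6. Discussion

Size weights can be included in a forest model well beyond the log-concave range without losing exact polynomial-time simulation. The guarantee holds for every set of edge weights, and so for every data set in the model of Section 4.2. In contrast, any fixed negative exponent makes the problem intractable unless NP = RP.

The classification of (2) is incomplete. The constant $11/10$ in Proposition 3 was chosen to keep Appendix C short, we have not estimated $\alpha_0$, and the range $2.1<\alpha<\alpha_0$ remains open. The polynomial in Theorem 1 is large, and we make no claim about practical running times.

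## Appendix A. Proof of Proposition 1

Let $\Phi$ be a multiaffine Lorentzian polynomial of degree $m$ in the $2m$ variables $x_v,y_v$, $v\in\mathcal E$. Write $\Phi(S)$ for the coefficient of a set $S$ of variables.

Fix $e\in\mathcal E$. Let $\mathcal R$ consist of the $(m-1)$-sets containing exactly one variable from each pair $\{x_v,y_v\}$ with $v\ne e$. Put

$$a_x=\sum_{R\in\mathcal R}\Phi(R+x_e),\qquad a_y=\sum_{R\in\mathcal R}\Phi(R+y_e),$$

and suppose that both are positive. For a function $\chi$ on $m$-sets, let $\chi_x$ and $\chi_y$ be its $\Phi$-weighted means over these two classes.

For $v\ne e$, let $D_v$ be the total coefficient of the sets containing both variables of $e$, neither variable of $v$, and one variable of every other pair. Put $D=\sum_vD_v$.

**Lemma 1.** *For any real numbers $k_R$,*

$$a_xa_y(\chi_x-\chi_y)^2\le(a_x+a_y+2D)\sum_{R\in\mathcal R}\sum_{z\notin R}\Phi(R+z)\big(\chi(R+z)-k_R\big)^2. \tag{5}$$

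*Proof.* By (L2), (L3) and continuity, we may assume that every $m$-set has a positive coefficient.

Order the pairs other than $e$. A *node* $R$ of depth $j$ is a choice of one variable from each of the first $j$ pairs. Its *open* variables are $x_e$, $y_e$ and the partners of the variables in $R$.

For open $z$, consider the sets consisting of $R$, $z$ and one variable from each later pair. Let $a(R,z)$ be the sum of $\Phi$ over these sets, and $I(R,z)$ the sum of $\Phi\chi$. For distinct open $z,z'$ and a later pair $v$, let $a_v(R,z,z')$ be the sum of $\Phi$ over the sets consisting of $R$, $z$, $z'$ and one variable from each later pair other than $v$.

At every node we define numbers $t_z=t_z(R)$ satisfying

$$\sum_zt_z\,a(R,z)=0. \tag{6}$$

At the root take $t_{x_e}=1/a_x$ and $t_{y_e}=-1/a_y$. Given a node $R$, let $u$ be the next pair and put

$$d=\sum_zt_z\,a(R+x_u,z)=-\sum_zt_z\,a(R+y_u,z),\qquad c=a(R+x_u,y_u)=a(R+y_u,x_u).$$

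Both children inherit the numbers $t_z$. In addition, set $t_{y_u}=-d/c$ at $R+x_u$, and $t_{x_u}=d/c$ at $R+y_u$. Then (6) holds at both children.

Summing over the nodes of depth $j$, define

$$S_j=\sum_{R,z}t_zI(R,z),\qquad P_j=\sum_{R,z}t_z^2a(R,z),\qquad Q_j(v)=-\sum_R\sum_{z\ne z'}t_zt_{z'}a_v(R,z,z'),$$

where the last sum is over ordered pairs.

When a node splits, the inherited terms add up to those of the parent. In $S_j$, and in $Q_j(v)$ for $v$ later than $u$, the new terms of the two children cancel. Therefore

$$S_j=\chi_x-\chi_y,\qquad Q_j(v)=\frac{2D_v}{a_xa_y}$$

whenever they are defined. Each node increases $P_j$ by $2d^2/c$.

To bound this increase, differentiate $\Phi$ in the variables of $R$. For each pair $v$ later than $u$, apply $\partial_{x_v}+\partial_{y_v}$ and then set $x_v=y_v=0$. The result is a Lorentzian quadratic in the open variables and $x_u,y_u$. Its Hessian $M$ has zero diagonal and

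$$M_{zz'}=a_u(R,z,z'),\quad M_{zx_u}=a(R+x_u,z),\quad M_{zy_u}=a(R+y_u,z),\quad M_{x_uy_u}=c.$$

The vector $p=(0,1,1)$ has $p^\top Mp=2c>0$, and $w=(t,d/c,-d/c)$ has $w^\top Mp=0$. Since $M$ has only one positive eigenvalue,

$$0\ge w^\top Mw=\sum_{z\ne z'}t_zt_{z'}a_u(R,z,z')+\frac{2d^2}c .$$

Hence $P_{j+1}\le P_j+Q_j(u)$, and so $P_{m-1}\le(a_x+a_y+2D)/(a_xa_y)$.

At depth $m-1$ every variable outside $R$ is open, and (6) gives

$$\chi_x-\chi_y=\sum_{R,z}t_z\Phi(R+z)\big(\chi(R+z)-k_R\big).$$

The Cauchy–Schwarz inequality now yields (5). ∎

*Proof of Proposition 1.* Let $Z=\sum_Ah(A)$. For a function $\xi$ on $r$-sets, let $\bar\xi$ be its mean under $h/Z$, and put

$$\mathcal D=\sum_{\{A,B\}\text{ adjacent}}\min\{h(A),h(B)\}\big(\xi(A)-\xi(B)\big)^2 .$$

The Dirichlet form of the chain is $\mathcal D/(2rmZ)$. So it suffices to prove that

$$\sum_Ah(A)\big(\xi(A)-\bar\xi\big)^2\le6m^3\Lambda^2\mathcal D. \tag{7}$$

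We use induction on $m$, the cases $r=0$ and $r=m$ being trivial. Split the sets according to whether they contain a fixed element $e$. By (L2), both classes inherit the hypotheses. The variation within the classes is therefore at most $6(m-1)^3\Lambda^2\mathcal D$. It remains to bound the variation between the classes by $6m^2\Lambda^2\mathcal D$ when both have positive weight.

Apply Lemma 1 to

$$\Phi=\Big(\sum_Af(A)x^A\Big)\Big(\sum_Bg(B)y^{\mathcal E\setminus B}\Big),$$

whose monomials correspond to pairs $(A,B)$. Let $\chi(A,B)$ be the value of $\xi$ at whichever of $A,B$ has larger $h$, with ties broken in a fixed way. A monomial has one variable from every pair exactly when $A=B$. Thus $a_x+a_y=Z$, and the variation between the classes is $a_xa_y(\chi_x-\chi_y)^2/Z$.

The quantity $D$ is the sum of $f(A)g(B)$ over the pairs with $A\setminus B=\{e\}$. Each set occurs in at most $m$ such pairs. So (4) gives $D\le m\Lambda Z$, and hence $Z+2D\le3m\Lambda Z$.

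For $R\in\mathcal R$ put $C=\{v:x_v\in R\}$. Only $|C|=r-1$ and $|C|=r$ contribute to (5). Let $\mathcal S_R$ be the family of $r$-sets containing $C$ in the first case, and the family of $r$-subsets of $C+e$ in the second. Its members are pairwise adjacent. At most $m$ monomials $R+z$ have nonzero coefficient, and each is a pair $(A,B)$ of members of $\mathcal S_R$.

Take $k_R=\xi(A_R)$, where $A_R$ maximises $h$ on $\mathcal S_R$. If $A'$ is the heavier of $A$ and $B$, then by (4) the corresponding term of (5) is at most

$$\Lambda h(A')\big(\xi(A')-\xi(A_R)\big)^2.$$

Since $h(A')\le h(A_R)$, this is zero or $\Lambda$ times a term of $\mathcal D$.

Two adjacent sets lie together in at most two families $\mathcal S_R$, determined by their intersection and their union. So the double sum in (5) is at most $2m\Lambda\mathcal D$. The variation between the classes is at most $6m^2\Lambda^2\mathcal D$, which proves (7). ∎

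## Appendix B. Proof of Proposition 3

By (L2) we may assume that $b>0$. Let $A$ be a set of $r+2$ edges. We must show that the matrix $M_{ee'}=g(A-e-e')$, with zero diagonal, has at most one positive eigenvalue. It vanishes unless $A$ has cycle rank at most two.

*Case 1: cycle rank two.* If $A-e-e'$ is a forest, it has the same components as $A$. The pairs $\{e,e'\}$ for which this happens are the bases of a matroid of rank two. Apart from zero rows, $M$ is a multiple of the adjacency matrix of a complete multipartite graph, which has one positive eigenvalue.

*Case 2: cycle rank one.* Let $C$ be the cycle. The entry $M_{ee'}$ vanishes if neither edge lies in $C$. If $e\in C$ and $e'\notin C$, it does not depend on $e$. So on the hyperplane $\sum_{e\in C}t_e=0$, the form $t^\top Mt$ involves only the block indexed by $C$.

Place the edges of $C$ on a circle of length one, with gaps proportional to the sizes of the trees hanging between them. The block is a positive multiple of $(\theta(1-\theta))^b$, where $\theta$ is the length of an arc between the two edges. Now

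$$\theta^2(1-\theta)^2=\frac3{\pi^4}\sum_{j\ge1}\frac{1-\cos2\pi j\theta}{j^4}$$

is a conditionally negative semidefinite kernel that vanishes on the diagonal. By Schoenberg's theorem [15], so is its power $b/2$. Hence $t^\top Mt\le0$ on the hyperplane.

*Case 3: $A$ is a forest.* Suppose that deleting $e$ and $e'$ from one tree, of size $s$, leaves two outer pieces of sizes $i$ and $k$. Put

$$\kappa_{ee'}=\frac i{s-i}\cdot\frac k{s-k}.$$

Put also $\kappa_{ee}=1$, and $\kappa_{ee'}=0$ for edges in different trees. Using the same formula for $g$ on forests of all sizes, we find

$$M_{ee'}=\frac{g(A-e)\,g(A-e')}{g(A)}\,(1-\kappa_{ee'})^b .$$

It therefore suffices to prove that the matrix $N_{ee'}=1-(1-\kappa_{ee'})^b$ is positive semidefinite for a single tree with at least two edges.

For $0<\theta<1$, the power series of $1-(1-x)^\theta$ has nonnegative coefficients. By the Schur product theorem, we may therefore assume that $b=11/10$. Write

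$$(1-x)^b=1-bx+\sum_{j\ge2}c_jx^j,\qquad c_j>0,\qquad\sum_{j\ge2}c_j=\frac1{10}. \tag{8}$$

Then $N=b\kappa-\sum_{j\ge2}c_j\kappa^{\circ j}$.

Regard each vertex as carrying unit mass. Move the mass of each internal vertex to a new leaf attached to it, and split the internal vertices until all have degree three. Define $\kappa$ on the new tree using masses in place of sizes. The old matrix is a principal submatrix of the new one, so we work with the new tree.

If $e''$ lies between $e$ and $e'$, then

$$\kappa_{ee'}=\kappa_{ee''}\kappa_{e''e'}. \tag{9}$$

For a vertex $v$, let $K_v$ be the restriction of $\kappa$ to the edges at $v$, with its diagonal set to zero. At a leaf this is the $1\times1$ zero matrix. At an internal vertex, let the three branches have mass fractions $a_1,a_2,a_3$, and put $o_i=a_i/(1-a_i)$. The off-diagonal entries of $K_v$ are the products $o_io_k$. The relation $a_1+a_2+a_3=1$ gives

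$$o_1o_2+o_1o_3+o_2o_3=1-2o_1o_2o_3<1 .$$

In particular, $\|K_v^{\circ j}\|<1$ for all $j\ge1$.

By (9), $\kappa^{\circ j}$ is the covariance matrix of the Gaussian Markov field obtained by gluing the covariances $I+K_v^{\circ j}$ along the tree. The formula for the precision matrix of a decomposable Gaussian model [12] adds the inverses on the cliques and subtracts those on the separators, which here are single edges. It gives

$$(\kappa^{\circ j})^{-1}=\sum_v\Big[(I+K_v^{\circ j})^{-1}-\tfrac12I\Big],$$

with each summand acting on the edges at $v$. The summand is positive definite there, with inverse $2H(K_v^{\circ j})$, where

$$H(\lambda)=\frac{1+\lambda}{1-\lambda}.$$

By the variational formula for the inverse of a sum,

$$t^\top\kappa^{\circ j}t=\min\ 2\sum_vt_v^\top H(K_v^{\circ j})\,t_v,$$

where the minimum is over decompositions $t=\sum_vt_v$ with $t_v$ supported on the edges at $v$. Take the decomposition that is optimal for $j=1$, and use it for every $j$. Then

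$$t^\top Nt\ge2\sum_vt_v^\top\Big[bH(K_v)-\sum_{j\ge2}c_jH(K_v^{\circ j})\Big]t_v .$$

At a leaf the bracket equals $1$. At an internal vertex it is positive semidefinite by Lemma 2 below. ∎

## Appendix C. An inequality for $3\times3$ matrices

**Lemma 2.** *Let $K$ be a symmetric $3\times3$ matrix with zero diagonal and with $K_{12}=x$, $K_{13}=y$, $K_{23}=z$, where $x\ge y\ge z>0$ and $x+y+z\le1$. With $b=11/10$ and $c_j$ as in (8),*

$$bH(K)\succeq\sum_{j\ge2}c_jH(K^{\circ j}).$$

*Proof.* The function $H(\lambda)=2/(1-\lambda)-1$ is operator monotone on $(-\infty,1)$. Note that $x^2+y^2+z^2\le x$.

Suppose first that $x\le2/5$. By the Perron–Frobenius theorem, the least eigenvalue $\lambda$ of $K$ satisfies $2\lambda^2\le\operatorname{tr}K^2\le2x$. So $\lambda\ge-0.64$. For $j\ge2$, the row sums of $K^{\circ j}$ are at most $2/5$. The claim follows from

$$bH(-0.64)>0.24>H(2/5)/10 .$$

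Now suppose that $\varepsilon:=1-x<3/5$. Use the orthonormal basis $(1,1,0)/\sqrt2$, $(1,-1,0)/\sqrt2$, $(0,0,1)$. In it, $K$ has diagonal $(x,-x,0)$. Its only other entries are $(y\pm z)/\sqrt2$, in the last row and column, and their squares are at most $\varepsilon^2/2$. The arithmetic–geometric mean inequality gives

$$K\succeq\operatorname{diag}\big(x-\tfrac52\varepsilon^2,\ -x-\varepsilon^2,\ -\tfrac15-\tfrac12\big).$$

In the same basis, with $\rho_j=y^j+z^j$,

$$K^{\circ j}\preceq\operatorname{diag}\big(x^j+\rho_j,\ -x^j+\rho_j,\ \rho_j\big).$$

For $j\ge2$ we have $\rho_j\le\min\{x\varepsilon,\varepsilon^2\}\le1/4$ and $x^j+\rho_j\le x$. It remains to check three scalar inequalities.

*First entry.* We have

$$bH\big(x-\tfrac52\varepsilon^2\big)=b\,\frac{2-\varepsilon-\frac52\varepsilon^2}{\varepsilon(1+\frac52\varepsilon)}\ge\frac b{5\varepsilon}>\frac{H(x)}{10}.$$

*Third entry.* We have $bH(-7/10)>0.19>H(1/4)/10$.

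*Second entry.* The left side is $bH(-x-\varepsilon^2)=bw/(2-w)$, where $w=\varepsilon-\varepsilon^2$.

If $\varepsilon\ge0.28$, then $w>1/5$ and the left side exceeds $0.122$. Also $-x^j+\rho_j\le z^2\le\varepsilon^2/4\le0.09$. So the right side is at most $H(0.09)/10<0.12$.

If $\varepsilon<0.28$, then $\rho_j\le x^j$. We have $H'\le2$ on $(-\infty,0]$, and $H(-u)\le(2-3u+u^2)/2$ for $0\le u\le1$. Hence

$$H(-x^j+\rho_j)\le\tfrac12\big(2-3x^j+x^{2j}\big)+2\varepsilon^2 .$$

Sum this using (8) at $x$ and at $x^2$, and use $(1-x^2)^b\le(2\varepsilon)^b$. The right side of the required inequality is then at most

$$\tfrac12\big[b\varepsilon+b\varepsilon^2-(3-2^b)\varepsilon^b\big]+\tfrac15\varepsilon^2 .$$

The left side is at least $b(\varepsilon-\varepsilon^2)/2$. So it suffices that $1.3\,\varepsilon^{0.9}\le(3-2^{1.1})/2$. This holds because

$$1.3\times0.28^{0.9}<0.42<(3-2^{1.1})/2 .\qquad∎$$
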